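# Accuracy Limits of $\epsilon$-Nash Equilibria in Non-Convex Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurate an equilibrium can be in the $N$-agent mean-field games of Li, Zhang and Zhao. In these games the states are independent, lie in a Hilbert space, have bounded second moments, and are priced by a common function of their average. The mean-field equilibrium, when it exists, has error $O(N^{-1/2})$. Suppose that each agent has at most $m$ controls, and let $\ell=\min\{N,\ln(mN)\}$. We construct a game with a linear monotone price in which every pure profile has error $\Omega(\sqrt\ell/N)$. We then prove that every game with a Lipschitz price attains this order up to a factor $O(1+\log(N/\ell))$, in any dimension and without convexity, monotonicity or a potential. The factor disappears if the derivative of the price is also Lipschitz. For $\gamma$-Hölder prices with fixed $\gamma<1$ and $\ln(mN)\le N^{2\gamma/(1+\gamma)}$, the worst-case error has exact order $(\sqrt\ell/N)^\gamma$.

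## 1 Introduction

Mean-field theory replaces a game among many agents by a consistency condition between individual responses and a population statistic [2], [3]. Its solution is an $\epsilon$-Nash equilibrium of the finite game. Li, Zhang and Zhao [1] developed this approach in Hilbert spaces, for agents who pay a common Lipschitz price $F(\bar x)$ on their own states. They proved that any solution of the mean-field equations has $\epsilon=O(N^{-1/2})$. They also obtained such solutions from a social welfare problem, when $F$ is a gradient and that problem has strong duality. Their model allows non-convex control sets, for which the equations may have no solution, and they note that other profiles may have other values of $\epsilon$. This leaves open what accuracy the model itself permits.

Earlier work gives two kinds of guarantee for pure profiles. The first depends on the dimension $q$ of the aggregate. Kearns and Mansour [4] treated $q=1$. Liu, Oudjane and Wan [5] used the Shapley–Folkman lemma [6] to obtain $\epsilon=O((\sqrt q/N)^\gamma)$ for costs that are $\gamma$-Hölder in the aggregate, and their costs are more general than ours. The second kind is dimension-free and comes from sampling a mixed equilibrium. For instance, the theorem of Azrieli and Shmaya [7] gives $O(\sqrt{\ln(mN)/N})$ for Lipschitz prices and $m$ actions. Once $q\ge N$, neither kind goes below $N^{-1/2}$, even with two actions.

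There are also lower bounds. Those of [8] concern the mean-field policy. Arieli and Babichenko [9] connected equilibria with discrepancy theory and ruled out good grid profiles near an exact equilibrium. Our lower bound applies to all profiles of a game with a common price.

Discrepancy theory suggests that sampling is wasteful. For linear maps, repeated partial coloring balances vectors to within a Gaussian width times a logarithm [10], and Banaszczyk's theorem [11] removes the logarithm. For nonlinear functions, [12] and [13] use one topological step followed by sampling, and [12] identifies the failure of partial coloring as the obstacle to going further. We show that the topological step can be iterated when all agents face one price.

The contributions are as follows. Throughout, $m$ bounds the number of controls per agent and $\ell=\min\{N,\ln(mN)\}$.

- First, we construct games with a linear monotone price in which every profile has error $\Omega(\sqrt\ell/N)$. A Lipschitz variant has solvable mean-field equations. So for exponentially large control sets, the rate of [1] cannot be improved by any choice of profile.
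- Second, we prove that every Lipschitz price admits a profile with error $O((1+\log(N/\ell))\sqrt\ell/N)$. With two controls per agent, this lowers the dimension-free guarantee from order $N^{-1/2}$ to order $N^{-1}\log^{3/2}N$.
- Third, we determine the worst-case order exactly in two classes. It is $\sqrt\ell/N$ if the price and its derivative are Lipschitz. It is $(\sqrt\ell/N)^\gamma$ for $\gamma$-Hölder prices, if $\gamma<1$ is fixed and $\ln(mN)\le N^{2\gamma/(1+\gamma)}$.
- Fourth, we extend the upper bounds to infinite control sets whose mean states have finite Gaussian width. For finite-horizon diffusions with bounded drift energy and a Lipschitz price, the error is $O(1/N)$.

Section 2 states the problem. Sections 3 and 4 prove the lower and upper bounds, and Section 5 combines them. Section 6 gives two examples. The lemmas are proved in the Appendix.

## 2 Mean-Field Games with Arbitrary Control Sets

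### 2.1 The Game

Let $\mathcal X$ be a separable real Hilbert space. Agent $i$ chooses a control $u_i$ from a nonempty set $\mathcal U_i$, and its state is the random element $x_i(u_i)=f_i(u_i,\pi_i)$ of $\mathcal X$. With $\bar x=\frac1N\sum_j x_j$, its cost is
$$J_i(u)=\mathbb E\big(V_i(x_i,u_i)+F(\bar x)\cdot x_i+G(\bar x)\big).$$

**Assumption 1.** The noises $\pi_i$ are independent, and $\mathbb E\|x_i(u_i)\|^2\le1$ for all controls. The private costs $c_i(u_i)=\mathbb EV_i(x_i,u_i)$ are finite and bounded below.

**Assumption 2.** For some $L>0$ and $\gamma\in(0,1]$, we have $\|F(z)-F(z')\|\le L\|z-z'\|^\gamma$ for all $z,z'$. The function $G$ has a $\beta$-Lipschitz gradient, and we write $L_G=\|\nabla G(0)\|+\beta$.

Both assumptions hold throughout. The case $\gamma=1$ is the model of [1], with the moment bound normalized to one. Agents cannot randomize unless lotteries are listed among their controls.

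**Definition 1.** The *error* of a profile $u$ is
$$R(u)=\max_i\sup_{u_i'\in\mathcal U_i}\big(J_i(u)-J_i(u_i',u_{-i})\big).$$
The profile is an $\epsilon$-Nash equilibrium if $R(u)\le\epsilon$.

Write $\hat x_i(u_i)=\mathbb Ex_i(u_i)$. The mean-field equations of [1] are
$$u_i\in\arg\min_{a\in\mathcal U_i}\big(c_i(a)+y\cdot\hat x_i(a)\big),\qquad y=F(\mathbb E\bar x).\tag{1}$$

### 2.2 Objective of this Paper

Let $\epsilon_\gamma(N,m)$ be the supremum of $\min_uR(u)$ over all games with $L=1$, $G=0$ and at most $m$ controls per agent. The dimension of $\mathcal X$ is unrestricted. No theorem covering this class can promise a smaller error, and we want to find its order.

## 3 Lower Bound on the Equilibrium Error

### 3.1 A Game without Accurate Profiles

In our construction, a few agents set a sign vector and many observers are paid to detect it. Exponentially many observers of a few players also appear in [9, Proposition 1]. Here the observers feed back on the setters, which excludes every profile.

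**Theorem 1.** *Let $N\ge3$, $m\ge2$, $L>0$, $\gamma\in(0,1]$ and $\alpha=2\gamma/(1+\gamma)$. There is a deterministic game with $G=0$ and at most $m$ controls per agent in which every profile satisfies*
$$R(u)\ge\frac L{15}\left(\frac{\sqrt{\min\{N^\alpha,\ln(mN)\}}}{N}\right)^{\gamma}.$$
*For $\gamma=1$, the price $F$ is linear and skew-symmetric, hence monotone.*

**Proof.** Let $k$ be the largest integer such that
$$k+\lceil k^{1/\alpha}\rceil\,\lceil2^k/(m-1)\rceil\le N.$$
Since $N\ge3$, we have $k\ge1$. Maximality gives $N<3(k+1)^{1/\alpha}\lceil2^{k+1}/(m-1)\rceil$. If the last factor is $1$, then $k\ge N^\alpha/6$. Otherwise $mN<24\cdot2^k(k+1)^{1/\alpha}$, so $\ln(mN)\le5k/\alpha$. As $\gamma\le\alpha\le1$, in both cases
$$k\ge\tfrac\gamma6\min\{N^\alpha,\ln(mN)\}.\tag{2}$$

*The price.* Let $\mathcal X=\mathbb R^k\times\mathbb R^k$. Put $h(a)=\|a\|^{\gamma-1}a$, with $h(0)=0$, and
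$$F(z_1,z_2)=(h(z_2),-h(z_1)).$$
For nonzero $a,b$, let $t=\big\|a/\|a\|-b/\|b\|\big\|^2\le4$. Then $\|a-b\|^2=A+B$, where $A=(\|a\|-\|b\|)^2$ and $B=\|a\|\|b\|t$. Also
$$\|h(a)-h(b)\|^2=(\|a\|^\gamma-\|b\|^\gamma)^2+(\|a\|\|b\|)^\gamma t\le4^{1-\gamma}(A^\gamma+B^\gamma).$$
Add this over the two components of $F$ and apply concavity to the four terms. This shows that $F$ is $\gamma$-Hölder with constant $4^{1-\gamma}$.

*The agents.* Put $\theta=(\sqrt k/N)^\gamma$.

- There are $k$ *setters*. Setter $l$ chooses $s_l\in\{\pm1\}$, has state $(s_le_l,0)$, and has no private cost.
- Split $\{\pm1\}^k$ into $\lceil2^k/(m-1)\rceil$ lists of at most $m-1$ vectors, and give each list to $\lceil k^{1/\alpha}\rceil$ *observers*. An observer may be idle, with state and private cost zero. It may instead report a vector $\sigma$ on its list, with state $(0,\sigma/\sqrt k)$ and private cost $2\theta/3$.
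- All remaining agents have the single state $0$.

Write $\bar x=(z_1,z_2)$, so that $z_1=s/N$. An observer reporting $\sigma$ has cost $\theta(2/3-\sigma\cdot s/k)$. Setter $l$ has cost $s_lh(z_2)_l$ and has no influence on $z_2$.

*The error.* Suppose that $R(u)<\theta/3$. Comparison with idleness shows that every report satisfies $\sigma\cdot s>k/3$. An observer whose list contains $s$ can obtain cost $-\theta/3$, so it is not idle. Hence the number $n$ of reports is at least $k^{1/\alpha}$.

It follows that $z_2\cdot s>n\sqrt k/(3N)$ and $\|z_2\|\le n/N$. Therefore
$$\sum_ls_lh(z_2)_l=\|z_2\|^{\gamma-1}z_2\cdot s>\Big(\frac nN\Big)^\gamma\frac{\sqrt k}3\ge\frac{k\theta}3.$$
Some setter has cost above $\theta/3$ and gains more than $2\theta/3$ by changing sign. This is a contradiction, so $R(u)\ge\theta/3$ for all $u$.

Finally, multiply $F$ and the private costs by $4^{\gamma-1}L$. The theorem follows from (2), because $\frac13\,4^{\gamma-1}(\gamma/6)^{\gamma/2}\ge\gamma^{\gamma/2}/12\ge1/15$. ∎

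### 3.2 Relation to the Mean-Field Equations

Theorem 1 of [1] assumes that (1) has a solution. This assumption does not remove the obstruction.

**Proposition 1.** *For $N\ge3$ and $m\ge2$, there is a game with $\gamma=1$, $L=\sqrt2$, $G=0$ and at most $m$ controls per agent such that (1) has a solution and every profile has $R(u)\ge\sqrt\ell/(30N)$.*

**Proof.** Take the game above with $\gamma=L=1$, and add a third component $\mathbb R^k$ to the state. In this component setter $l$ contributes $\pi_le_l$, where the $\pi_l$ are independent fair signs. All other agents contribute zero. Let
$$F(z_1,z_2,z_3)=(z_2,\,-\Pi_{\|z_3\|}z_1,\,0),$$
where $\Pi_r$ projects onto the ball of radius $r$. Since $\|\Pi_ra-\Pi_{r'}a'\|\le\|a-a'\|+|r-r'|$, this map is $\sqrt2$-Lipschitz.

Every realization has $\|z_3\|=\|z_1\|$, so all costs are unchanged. However, $\mathbb Ez_3=0$. Thus $y=0$, together with any profile in which all observers are idle, solves (1).

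To restore the moment bound, divide the states by $\sqrt2$ and the private costs by $2$. Since $F$ is positively homogeneous, this halves all costs. ∎

For $m\ge e^N$, the mean-field equilibrium of this game has error $O(N^{-1/2})$ by [1], and no profile is better by more than a constant factor.

## 4 Approaching the Lower Bound

### 4.1 Approximate Mean-Field Equations

We modify (1) in two ways. We compare $y$ with the expected price $P(u)=\mathbb EF(\bar x)$, and we measure the mismatch only in directions that matter to the agents. Let
$$\mathcal M=\{\pm\hat x_i(a):a\in\mathcal U_i,\ 1\le i\le N\}.$$
For finite $W\subset\mathcal M$, put $\|z\|_W=\max_{w\in W}|w\cdot z|$. Note that $\|z\|_W\le\|z\|$.

**Lemma 1.** *Suppose that $\mathcal M$ is totally bounded, and let $\delta>0$. There are nonempty finite sets $A_i\subset\mathcal U_i$ with the following property. Put $W=\{\pm\hat x_i(a):a\in A_i,\ 1\le i\le N\}$. If each $u_i$ minimizes $c_i+y\cdot\hat x_i$ over $A_i$, then*
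$$R(u)\le2\|y-P(u)\|_W+4LN^{-\gamma}+2L_G/N+\delta.$$

The proof is in Appendix A. The next definition, a form of Kolmogorov width, measures how much of a price change can be absorbed in $s$ dimensions.

**Definition 2.** Numbers $(d_s)_{s\ge1}$ form a *width sequence* if, for each $s$ and each finite $W\subset\mathcal M$, some subspace $E\subset\mathcal X$ of dimension at most $s$ satisfies
$$\min_{e\in E}\|z-e\|_W\le d_s\|z\|\qquad\text{for all }z\in\mathcal X.$$

We also need to round a whole family of mixed profiles continuously. Fix finite sets $A_i$, and let $\Delta$ be the product of their probability simplices. For $p\in\Delta$, define
$$Sp=\sum_{i,a}p_{ia}x_i(a)\in\mathcal H:=L^2(\Omega;\mathcal X),\qquad\nu(p)=\sum_i(1-\|p_i\|^2).$$
The map $S$ is linear, and each $x_i(a)$ has norm at most one in the Hilbert space $\mathcal H$. The quantity $\nu(p)$ is at most the number of agents who mix.

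Call a compact subset of a Euclidean space *$r$-thin* if its $(r+1)$-dimensional Hausdorff measure is zero.

**Lemma 2.** *Let $r\ge0$ be an integer, let $Z$ be $r$-thin, and let $p:Z\to\Delta$ be continuous. There is a continuous $q:Z\to\Delta$ such that, at every point of $Z$,*
$$\operatorname{supp}q\subset\operatorname{supp}p,\qquad\nu(q)\le2r+8,\qquad\|S(q-p)\|^2\le5\nu(p)+1.$$

The proof is in Appendix B. This is a statement of Shapley–Folkman type in which the dimension of the parameter set replaces that of the states.

We shall also use the following consequence of Eilenberg's inequality [14, 2.10.25]. If $Z$ is $r$-thin, $s\le r$, and $\psi:Z\to\mathbb R^s$ is Lipschitz, then $\psi^{-1}(c)$ is $(r-s)$-thin for almost every $c$.

**Theorem 2.** *Let $A_i\subset\mathcal U_i$ be any nonempty finite sets, and define $W$ from them as in Lemma 1. Let $(d_s)$ be a width sequence, and let $k\ge1$ and $K\ge0$ be integers with $4^Kk\ge N$. Then there are a price $y$ and a profile $u$ such that each $u_i$ minimizes $c_i+y\cdot\hat x_i$ over $A_i$, and*
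$$\|y-P(u)\|_W\le\frac L{N^\gamma}\Big(5k^{\gamma/2}+15\sum_{t=0}^{K-1}(4^tk)^{\gamma/2}d_{4^tk}\Big).\tag{3}$$

The idea is to round in stages while keeping a family of candidate prices. Rounding about $s$ agents moves the total state by about $\sqrt s$. A family of dimension about $s$ absorbs the resulting price change up to the factor $d_s$. We then shrink the family, which allows Lemma 2 to round further. A fixed point is chosen only at the end.

**Proof.** Let $Y=\operatorname{span}W$, on which $\|\cdot\|_W$ is a norm. Put $\lambda=LN^{-\gamma}$. For $\xi\in\mathcal H$, let $\Phi(\xi)$ be the orthogonal projection of $\mathbb EF(\xi/N)$ onto $Y$. By Jensen's inequality,
$$\|\Phi(\xi)-\Phi(\xi')\|\le\lambda\|\xi-\xi'\|^\gamma.\tag{4}$$

*Step 1: subspaces and initial responses.* Set $s_j=4^{K-j}k$ for $0\le j\le K$. For $j\ge1$, take a subspace $E_j'$ from Definition 2 with $s=s_j$. Projection onto $Y$ preserves $\|\cdot\|_W$, so we may assume $E_j'\subset Y$. Define
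$$E_0=Y,\qquad E_j=E_j'+\dots+E_K'\quad(j\ge1),\qquad r_j=\dim E_j.$$
These subspaces decrease with $j$, and $r_j\le\frac43s_j$ for $j\ge1$.

Fix $\delta\in(0,1)$. Let $b=\max_{p\in\Delta}\|\Phi(Sp)\|_W$ and
$$Z_0=\{y\in Y:\|y\|_W\le(K+1)(4b+1)\}.$$
This set is $r_0$-thin. Define $p^0:Z_0\to\Delta$ by making $p^0_{ia}(y)$ proportional to the positive part of
$$\delta+\min_{a'\in A_i}\big(c_i(a')+y\cdot\hat x_i(a')\big)-\big(c_i(a)+y\cdot\hat x_i(a)\big).$$
The map $p^0$ is continuous, is supported on $\delta$-optimal responses to $y$, and satisfies $\nu(p^0)\le N\le s_0$.

*Step 2: the induction.* For $0\le j\le K$ we construct $r_j$-thin sets $Z_j$, continuous maps $p^j:Z_j\to\Delta$, and Lipschitz maps $g_j:Z_0\to E_j$. For $j\ge1$ the sets are
$$Z_j=\Big\{y\in Z_{j-1}:y-\sum_{l<j}g_l(y)\in E_j\Big\}.\tag{5}$$
The maps will satisfy $\nu(p^j)\le11s_j$ and $\|g_j\|_W\le4b+1$. Empty sets are allowed at this stage.

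Suppose that $j\ge1$ and $Z_j$ has been constructed. Apply Lemma 2 to the restriction of $p^{j-1}$ to $Z_j$, and call the result $p^j$. Its support lies in that of $p^{j-1}$, and
$$\nu(p^j)\le2r_j+8\le11s_j,\qquad\|S(p^j-p^{j-1})\|^2\le55s_{j-1}+1\le225s_j.$$

Define the increments
$$v_0=\Phi(Sp^0),\qquad v_j=\Phi(Sp^j)-\Phi(Sp^{j-1})\quad(j\ge1).$$
By (4) and Definition 2, at each point of $Z_j$ the $\|\cdot\|_W$-distance from $v_j$ to $E_j$ is at most $\tau_j$, where
$$\tau_0=0,\qquad\tau_j=15\lambda s_j^{\gamma/2}d_{s_j}\quad(j\ge1).$$
Since $\|v_j\|_W\le2b$, a nearest point of $E_j$ has norm at most $4b$.

The rest of this step applies to every $j\ge0$. Cover $Z_j$ by finitely many open balls centered in $Z_j$, on each of which $v_j$ stays within $\delta$ of its value at the center. Assign to each ball a point of $E_j$ nearest to that value, and assign $0$ to $Z_0\setminus Z_j$. A Lipschitz partition of unity then gives a Lipschitz map $\tilde g_j:Z_0\to E_j$ with $\|\tilde g_j\|_W\le4b$ everywhere and $\|v_j-\tilde g_j\|_W\le\tau_j+\delta$ on $Z_j$.

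If $j=K$, put $g_j=\tilde g_j$. Otherwise, for $y\in Z_j$, let $\psi(y)$ be the orthogonal projection of
$$y-\sum_{l<j}g_l(y)-\tilde g_j(y)\in E_j$$
onto $E_j\cap E_{j+1}^\perp$. This space has dimension $r_j-r_{j+1}$. By Eilenberg's inequality it contains a vector $c$ with $\|c\|_W\le\delta$ for which $\psi^{-1}(c)$ is $r_{j+1}$-thin. Put $g_j=\tilde g_j+c$. Then (5) gives $Z_{j+1}=\psi^{-1}(c)$, and the induction continues. In either case,
$$\|v_j-g_j\|_W\le\tau_j+2\delta\quad\text{on }Z_j.\tag{6}$$

*Step 3: the fixed point.* The continuous map $g_0+\dots+g_K$ sends $Z_0$ into itself. By Brouwer's theorem it has a fixed point $y$. For every $j$,
$$y-\sum_{l<j}g_l(y)=\sum_{l\ge j}g_l(y)\in E_j,$$
so $y$ lies in all the sets $Z_j$. Put $p=p^K(y)$. Summing (6) gives
$$\|\Phi(Sp)-y\|_W\le\sum_j\tau_j+2(K+1)\delta.$$

*Step 4: the last rounding.* As in [15], draw the controls $u_i$ independently from the distributions $p_i$. The mean squared distance in $\mathcal H$ from $\sum_ix_i(u_i)$ to $Sp$ is
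$$\frac12\sum_i\sum_{a,a'}p_{ia}p_{ia'}\|x_i(a)-x_i(a')\|^2\le2\nu(p)\le22k.$$
Some profile $u$ in the support of $p$ therefore has distance at most $5\sqrt k$. By (4), $\|P(u)-\Phi(Sp)\|_W\le5\lambda k^{\gamma/2}$.

Thus $u$ consists of $\delta$-optimal responses to $y$, and (3) holds up to $2(K+1)\delta$. There are finitely many profiles, and the compact set $Z_0$ does not depend on $\delta$. Letting $\delta\to0$ along a subsequence proves the theorem. ∎

Combining Theorem 2 with Lemma 1 gives the following.

**Corollary 1.** *Suppose that $\mathcal M$ is totally bounded, and let $(d_s)$, $k$ and $K$ be as in Theorem 2. An $\epsilon$-Nash equilibrium exists for every*
$$\epsilon>\frac L{N^\gamma}\Big(14k^{\gamma/2}+30\sum_{t=0}^{K-1}(4^tk)^{\gamma/2}d_{4^tk}\Big)+\frac{2L_G}N.$$

### 4.2 Bounds in Terms of Gaussian Width

The *Gaussian width* of $\mathcal M$ is the supremum of $\mathbb E\|g\|_W$ over finite $W\subset\mathcal M$, where $g$ is a standard Gaussian vector in $\operatorname{span}W$. If it is finite, then $\mathcal M$ is totally bounded by Sudakov's minoration [16, Chapter 7].

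**Lemma 3.** *If $\mathcal M$ has Gaussian width at most $\omega$, with $\omega>0$, then $d_s=2\omega/\sqrt s$ is a width sequence.*

This is a classical consequence of Gordon's inequality [17]. The derivation is recalled in Appendix C.

**Theorem 3.** *Suppose that $\mathcal M$ has Gaussian width at most $\omega$, where $1\le\omega<\infty$. Put*
$$\rho=\min\{\omega,\sqrt N\},\qquad\Lambda=\min\Big\{1+\log_4\frac N{\rho^2},\ \frac2{1-\gamma}\Big\},$$
*with $2/0=\infty$. Then some profile satisfies*
$$R(u)\le80\,\Lambda L\,(\rho/N)^\gamma+2L_G/N.$$

**Proof.** Take $k=\lceil\rho^2\rceil\le2\rho^2$, and let $K\ge0$ be the least integer with $4^Kk\ge N$. Then $K\le1+\log_4(N/\rho^2)$ and $14k^{\gamma/2}<20\rho^\gamma$.

If $K\ge1$, then $\rho=\omega$, and Lemma 3 gives
$$(4^tk)^{\gamma/2}d_{4^tk}\le2\rho^\gamma\,2^{-(1-\gamma)t}.$$
Since $1-2^{-x}\ge x/2$ on $[0,1]$, we have $\sum_{t<K}2^{-(1-\gamma)t}\le\Lambda$. As $\Lambda\ge1$, the claim follows from Corollary 1. ∎

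### 4.3 Special Case with Smooth Mean-Field Coupling

A smooth price can be linearized, and linear discrepancy theory then removes the logarithm. We use Banaszczyk's theorem [11]: if a convex body $\mathcal K\subset\mathbb R^n$ has standard Gaussian measure at least $1/2$, then every finite family of vectors of norm at most one has a signed sum in $5\mathcal K$. The digit-by-digit rounding below follows [18], and the pairing for several actions is as in [19, Appendix A].

**Proposition 2.** *In the setting of Theorem 3, let $\gamma=1$ and suppose that $F$ has an $L'$-Lipschitz Fréchet derivative. Then some profile satisfies $R(u)\le(C(L\rho+L')+2L_G)/N$, where $C$ is an absolute constant.*

**Proof.** Theorem 3 covers the case $\omega\ge\sqrt N$, so assume $\rho=\omega$. Take $A_i$ and $W$ from Lemma 1 with $\delta=L/N$. Kakutani's theorem gives $p\in\Delta$ supported on optimal responses in $A_i$ to $y=F(z)$, where $z=\frac1N\sum_{i,a}p_{ia}\hat x_i(a)$. Replace $p$ by an arbitrarily close dyadic point with the same support, keeping $y$ and $z$ fixed.

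Suppose that the entries are multiples of $2^{-t}$, with $t\ge1$. Each agent has an even number, at most $2^t$, of entries with odd numerator. Pair them. The corresponding differences of mean states have norm at most $2$ and span a space of dimension at most $N2^t$. In that space, let
$$\mathcal K_t=\{v:\|v\|\le2\sqrt{N2^t},\ \|DF(z)v\|_W\le4L\omega\}.$$
Since $\|DF(z)\|\le L$, the Sudakov–Fernique inequality [16, Chapter 7] gives $\mathbb E\|DF(z)g\|_W\le L\omega$. By Markov's inequality, $\mathcal K_t$ has Gaussian measure at least $1/2$.

Move mass $2^{-t}$ within each pair, in the direction given by Banaszczyk's signs. All entries become multiples of $2^{1-t}$, the support does not grow, and the total mean state moves by an element of $10\cdot2^{-t}\mathcal K_t$.

Continuing down to $t=1$ yields a pure profile $u$. The vector $v=\sum_i\hat x_i(u_i)-Nz$ satisfies $\|v\|\le49\sqrt N$ and $\|DF(z)v\|_W\le41L\omega$. By independence, $\mathbb E\|\bar x-z\|^2\le(49^2+1)/N$. Taylor's formula now gives
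$$\|P(u)-y\|_W\le(41L\omega+1201L')/N,$$
and Lemma 1 finishes the proof. ∎

## 5 Implication on the Optimal Rate

We can now answer the question of Section 2.2.

**Theorem 4.** *Let $N\ge3$, $m\ge2$ and $\ell=\min\{N,\ln(mN)\}$.*

*(i) For Lipschitz prices,*
$$\frac1{15}\,\frac{\sqrt\ell}N\le\epsilon_1(N,m)\le160\Big(1+\log_4\frac N\ell\Big)\frac{\sqrt\ell}N.$$

*(ii) If the supremum defining $\epsilon_1(N,m)$ is restricted to prices with a $1$-Lipschitz derivative, it is $\Theta(\sqrt\ell/N)$, with absolute constants.*

*(iii) If $\gamma<1$ and $\ln(mN)\le N^{2\gamma/(1+\gamma)}$, then*
$$\frac1{15}\Big(\frac{\sqrt\ell}N\Big)^\gamma\le\epsilon_\gamma(N,m)\le\frac{320}{1-\gamma}\Big(\frac{\sqrt\ell}N\Big)^\gamma.$$

**Proof.** Theorem 1 gives all three lower bounds. The set $\mathcal M$ has at most $2mN$ vectors, each of norm at most one. Its Gaussian width is therefore at most $\sqrt{2\ln(2mN)}\le2\sqrt{\ln(mN)}$. Take the last quantity as $\omega$, so that $\ell\le\rho^2\le4\ell$. The upper bounds follow from Theorem 3 and Proposition 2. ∎

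**Remark 1.** Part (i) determines the exponent at every size of the control sets. If $m=\lceil\exp(N^a)\rceil$ with $0\le a\le1$, then $\epsilon_1(N,m)=N^{-1+a/2+o(1)}$. Moreover, $\epsilon_1(N,m)=o(N^{-1/2})$ if and only if $\ln m=o(N)$. The rate $O(1/N)$ fails even for two controls and a linear monotone price.

## 6 Case Studies

### 6.1 Example: An Inaccurate Social Optimum

Our first example shows that Theorem 3 cannot be proved by rounding a mean-field equilibrium within its support. This is so even when $F$ is the gradient of a convex function.

Let $N\ge5$, $\mathcal X=\mathbb R\times\mathbb R^{N-1}$ and $G=0$. Let $F$ be the projection onto the cone $\{(z_0,z'):z_0\ge\|z'\|\}$. It is $1$-Lipschitz, and it is the gradient of the convex function $\|F(z)\|^2/2$. For $z'\ne0$ and $\|z'\|\ge|z_0|$,
$$F(z_0,z')=\tfrac12(z_0+\|z'\|)\,(1,\ z'/\|z'\|).$$
Agent $i<N$ chooses a state $(0,\pm e_i)$ at no private cost. Agent $N$ chooses either $0$ at no cost or $(-1,0)$ at cost $1/(2N)$.

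Allow lotteries, and consider a solution of (1). Put $z=\mathbb E\bar x$, and let $t$ be the probability of the second action of agent $N$. Against a fixed price, every agent can secure cost zero. Summing over the agents gives $Ny\cdot z+t/(2N)\le0$. Since $y\cdot z=\|y\|^2$, we obtain $y=0$ and $t=0$, and then $z=0$.

So in the unique mean-field equilibrium, the first $N-1$ agents toss fair coins and agent $N$ chooses $0$. This profile also minimizes the modified social cost of [1], which here is $t/(2N)+N\|F(z)\|^2/2$.

In every realization, the second component of $\bar x$ has norm $\sqrt{N-1}/N$. Agent $N$ therefore gains $(\sqrt{N-1}-2)/(2N)$ by switching. The mean-field equilibrium and every pure profile in its support thus have error of order $N^{-1/2}$. In contrast, every pure profile in which agent $N$ uses its second action is an exact Nash equilibrium, because the other agents are indifferent.

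### 6.2 Example: Controlled Diffusions

Let $\mathcal X=L^2([0,T];\mathbb R^n)$ and $\gamma=1$. Suppose that every admissible control produces a state
$$x_i(t)=x_i(0)+\int_0^tb_i(s)\,ds+M_i(t),\qquad\mathbb E\int_0^T\|b_i(s)\|^2ds\le B^2,$$
where $M_i$ is a martingale starting at zero. Subject to Assumption 1, the dynamics, private costs and policy sets are otherwise arbitrary.

Every $w\in\mathcal M$ has a derivative of norm at most $B$. Let $E$ be the space of step functions on $4^j$ equal intervals, which has dimension $4^jn$. By Poincaré's inequality, $w$ is within $TB4^{-j}$ of $E$. Hence $\mathcal M$ is totally bounded, and orthogonal projection onto $E$ shows that we may take $d_{4^jn}=TB4^{-j}$. For other $s$, take $d_s=1$.

Corollary 1 with $k=n$ gives a profile with
$$R(u)\le\frac{L\sqrt n\,(15+60TB)+2L_G}{N}.$$
For this class, the error $O(N^{-1/2})$ of [1] improves to $O(1/N)$, and (1) need not be solvable.

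## 7 Conclusion

In mean-field games with a common Lipschitz price and $m$ controls per agent, the worst-case equilibrium error is $\sqrt{\min\{N,\ln(mN)\}}/N$ up to one logarithmic factor, with no restriction on the dimension. The lower bound has the exact order for smooth prices, and its Hölder analogue has the exact order in the range of Theorem 4(iii). We do not know whether the factor $1+\log(N/\ell)$ is needed for general Lipschitz prices. Theorem 2 relies on Brouwer's theorem, and we give no efficient algorithm for finding its profile.

## Appendix

### A: Proof of Lemma 1

Let $\bar x_{-i}=\bar x-x_i/N$, which is independent of $x_i$. By independence and the Cauchy–Schwarz inequality,
$$\big|\mathbb E(F(\bar x)\cdot x_i)-P(u)\cdot\hat x_i\big|=\big|\mathbb E\big((F(\bar x)-F(\bar x_{-i}))\cdot(x_i-\hat x_i)\big)\big|\le LN^{-\gamma}.$$
On the segment from $\bar x_{-i}$ to $\bar x$, the gradient of $G$ has norm at most $\|\nabla G(0)\|+\frac\beta N\sum_j\|x_j\|$. Hence $|\mathbb EG(\bar x)-\mathbb EG(\bar x_{-i})|\le L_G/N$. A unilateral deviation changes $P(u)$ by at most $2LN^{-\gamma}$ and leaves $\bar x_{-i}$ unchanged.

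Fix $u$, and write $C_i(a)=c_i(a)+P(u)\cdot\hat x_i(a)$. These estimates give
$$J_i(u)-J_i(a,u_{-i})\le C_i(u_i)-C_i(a)+4LN^{-\gamma}+2L_G/N.\tag{7}$$

Put $\delta'=\delta/(1+\|F(0)\|+L)$. Partition $\mathcal U_i$ into finitely many classes whose mean states have diameter at most $\delta'$. From each class choose a control whose private cost is within $\delta'$ of the infimum on that class. These controls form $A_i$.

Since $\|P(u)\|\le\|F(0)\|+L$, the representative $a'$ of any control $a$ satisfies $C_i(a')\le C_i(a)+\delta$. Optimality of $u_i$ against $y$ gives $C_i(u_i)\le C_i(a')+2\|y-P(u)\|_W$. Substituting in (7) proves the lemma. ∎

### B: Proof of Lemma 2

We use small steps that are nearly orthogonal to two gradients and avoid the large eigenvalues of a quadratic form. For a single point, such walks are familiar from discrepancy algorithms, for example [20]. Here the steps must depend continuously on the point of $Z$, which the following claim makes possible.

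**Claim.** *Let $Z$ be $r$-thin, and let $Q$ be a continuous field of symmetric matrices on $Z$, each with at least $r+1$ positive eigenvalues. There is a continuous field of unit vectors $\zeta$ with $\zeta^TQ\zeta>0$.*

By compactness, the $(r+1)$-th largest eigenvalue of $Q$ is everywhere at least $3\kappa$, for some $\kappa>0$. Choose a symmetric polynomial field $\tilde Q$ within $\kappa$ of $Q-\kappa I$ in operator norm. Then $\tilde Q\preceq Q$, and $\tilde Q$ has $r+1$ eigenvalues that are at least $\kappa$. Its positive part $\tilde Q^+$ is Lipschitz on $Z$, since taking the positive part is the Frobenius projection onto a convex cone.

Let $g$ be uniform in the unit ball. For each $y\in Z$,
$$\Pr(\|\tilde Q^+(y)g\|\le t)\le Ct^{r+1},$$
with $C$ independent of $y$ and $t$. By the Lipschitz property, the probability that $\tilde Q^+g$ vanishes somewhere on a closed subset of diameter $t$ is at most $C't^{r+1}$.

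Since $Z$ is $r$-thin, it has countable covers for which the sum of the $(r+1)$-th powers of the diameters is arbitrarily small. So for some $g$, the field $\tilde Q^+g$ never vanishes. Its normalization $\zeta$ lies in the positive eigenspace of $\tilde Q$, and hence $\zeta^TQ\zeta\ge\zeta^T\tilde Q\zeta>0$. This proves the claim.

*Available directions.* For $q\in\Delta$, define
$$(B_q\zeta)_{ia}=q_{ia}\Big(\zeta_{ia}-\sum_{a'}q_{ia'}\zeta_{ia'}\Big).$$
The matrix $B_q$ is continuous in $q$ and satisfies $0\preceq B_q\preceq I$. Its range consists of the vectors supported in $\operatorname{supp}q$ whose entries sum to zero for each agent. If $\|\zeta\|=1$ and $0\le t\le\frac12$, then $q+tB_q\zeta$ lies in $\Delta$ and is supported in $\operatorname{supp}q$.

Suppose that $\nu(q)\ge2r+6$. Then at least $2r+6$ agents mix. For each of $2r+6$ such agents, take a vector $(e_{ia}-e_{ia'})/\sqrt2$ with $a\ne a'$ in its support. These vectors are orthonormal, and on their span the form $\|S\xi\|^2$ has trace at most $4r+12$. At least $r+3$ of its eigenvalues are therefore at most $4$. It follows that
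$$Q_q(\zeta)=5\|B_q\zeta\|^2-\|SB_q\zeta\|^2$$
has at least $r+3$ positive eigenvalues.

By compactness, there is $\mu>0$ such that $Q_q$ has $r+3$ eigenvalues greater than $\mu$ whenever $\nu(q)\ge2r+6$. If no such $q$ exists, the lemma holds with $q=p$.

*One step.* Put $n=\lceil20N/\mu\rceil$ and $\eta=1/(6n)$. Given a continuous $q:Z\to\Delta$, let $Z^+$ be the compact set on which $\nu(q)\ge2r+6$. On $Z^+$, the quadratic form
$$Q_q(\zeta)-\mu\|\zeta\|^2-\frac5{\eta^2}\Big[(q\cdot B_q\zeta)^2+\big(S(q-p)\cdot SB_q\zeta\big)^2\Big]$$
has at least $r+1$ positive eigenvalues, because the bracket has rank at most two. The claim gives a continuous unit field $\zeta$ on which this form is positive. Since $Q_q(\zeta)\le5$, we obtain
$$\|SB_q\zeta\|^2\le5\|B_q\zeta\|^2,\qquad\|B_q\zeta\|^2\ge\mu/5,$$
$$|q\cdot B_q\zeta|\le\eta,\qquad|S(q-p)\cdot SB_q\zeta|\le\eta.$$

Set $\xi=\frac12\min\{1,\nu(q)-2r-6\}\,B_q\zeta$ on $Z^+$, and $\xi=0$ elsewhere. Then $q+\xi$ is a continuous map into $\Delta$ whose support lies in that of $q$.

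Let $\Psi(q)=\|S(q-p)\|^2+5\nu(q)$. Expanding the squares, with $\nu(q)=N-\|q\|^2$, gives
$$\nu(q+\xi)\le\nu(q)-\|\xi\|^2+\eta,\qquad\Psi(q+\xi)\le\Psi(q)+6\eta.$$
Moreover, $\|\xi\|^2\ge\mu/20$ wherever $\nu(q)\ge2r+7$.

*Iteration.* Start from $q=p$. By induction, after $t$ steps we have everywhere
$$\nu(q)\le\max\{N-t\mu/20,\ 2r+7\}+t\eta.$$
After $n$ steps, therefore, $\nu(q)\le2r+8$ and $\|S(q-p)\|^2\le\Psi(q)\le5\nu(p)+1$. ∎

### C: Proof of Lemma 3

We may assume that $W=-W$ and work in $Y=\operatorname{span}W$. Let $\Gamma:Y\to\mathbb R^s$ be a standard Gaussian matrix. Gordon's inequality [17] states that every nonempty closed subset $\Theta$ of the unit sphere satisfies
$$\mathbb E\min_{v\in\Theta}\|\Gamma v\|\ge\frac s{\sqrt{s+1}}-\mathbb E\max_{v\in\Theta}g\cdot v.$$

Take $d=2\omega/\sqrt s$ and $\Theta=\{v:\|v\|=1,\ dv\in\operatorname{conv}W\}$. If $\Theta$ is nonempty, the last expectation is at most $\sqrt s/2$, so the right side is positive. In either case, some $\Gamma$ has a kernel disjoint from $\Theta$.

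Let $E=(\ker\Gamma)^\perp$, which has dimension at most $s$. Since $0\in\operatorname{conv}W$, every point of $\operatorname{conv}W\cap E^\perp$ has norm at most $d$. By duality for quotient norms,
$$\min_{e\in E}\|z-e\|_W=\max\{v\cdot z:v\in\operatorname{conv}W\cap E^\perp\}\le d\|z\|.\qquad∎$$
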